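# ADAPTIVE ESTIMATION OF SLOPES IN ADDITIVE AUTOREGRESSION: HOW MUCH DYNAMIC NOISE IS NEEDED?

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study additive autoregressions of fixed order $p\ge2$ with bounded components of Hölder smoothness $\beta>1$ and any noise level $0<\sigma\le1$. The errors are independent and identically distributed, with a bounded unimodal density and exponential tails. No stationarity, mixing or design condition is imposed. Over a sufficiently large Hölder ball and arbitrary bounded initial values, the minimax mean squared error for the derivatives of the components at the $T$ observed states is, up to logarithmic factors,
$$(\sigma^2/T)^{\frac{2\beta-2}{2\beta+1}}+T^{-\frac{2\beta-2}{2\beta-1}}+\min\{1,(T\sigma^{1/\beta})^{-1}\}.$$
The worst-case risk is therefore smallest at intermediate noise levels, and the threshold for uniformly consistent estimation is $\sigma=T^{-\beta}$, again up to logarithmic factors. The rate is attained by a series estimator that needs no knowledge of $\sigma$, $\beta$ or the error distribution. It is defined by a finite but exponentially large search.

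*Key words and phrases:* Adaptive estimation, additive autoregression, concurvity, derivative estimation, dynamic noise, minimax rate, nonlinear time series, trigonometric series.

## 1. Introduction

Additive autoregressive models, studied by Chen and Tsay (1993) and many later authors, are attractive for two reasons. They can be fitted at one-dimensional rates, and their components show separately how each lag acts on the present. Gao, Tong and Wolff (2001) fitted them by orthogonal series, chose the truncation parameters by generalized cross-validation, and examined the influence of each lag in the Canadian lynx data. Their theory assumes that the process is stationary and geometrically mixing, and that series functions of different regressors are orthogonal.

Other work replaces orthogonality by a lower bound on the density of the regressors (Stone (1985), Huang and Yang (2004), Wang and Yang (2007)) or on the angle between the component spaces (Wahl (2014)). All these conditions exclude concurvity, the near cancellation of functions of different regressors (Buja, Hastie and Tibshirani (1989)).

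In an autoregression the regressors are produced by the unknown functions themselves, and such conditions degenerate in a case of central interest. Consider
$$Y_t=\sum_{i=1}^p g_i(Y_{t-i})+\sigma e_t,\qquad t=1,\dots,T. \tag{1.1}$$
When $\sigma$ is small, the lag vectors may lie near a limit cycle, a strange attractor or a slow transient. One lag is then almost a function of the others.

Prediction remains possible; see Baraud, Comte and Viennet (2001) and Ziemann, Sandberg and Matni (2022) for prediction bounds. But stability, sensitivity to initial values and Lyapunov exponents depend on the slopes $g_i'(Y_{t-i})$. These have been estimated at a fixed noise level under mixing conditions (McCaffrey, Ellner, Gallant and Nychka (1992), Yao and Tong (1994), Shintani and Linton (2004)). At $\sigma=0$, derivatives transverse to a smooth manifold containing the data are in general not identified (Eckmann and Ruelle (1985), Aswani, Bickel and Tomlin (2011)). We know of no minimax theory between these extremes.

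For linear autoregression, Lai and Wei (1983) showed that the noise alone makes least squares consistent, whatever the characteristic roots. Simchowitz, Mania, Tu, Jordan and Recht (2018) gave finite-sample bounds without mixing. In this paper we determine how far this principle extends to (1.1). Under the assumptions of Section 2, for $p\ge2$ and a large enough Hölder ball, the minimax risk for the slopes is
$$R_T(\sigma)=\Big(\frac{\sigma^2}{T}\Big)^{\frac{2\beta-2}{2\beta+1}}+T^{-\frac{2\beta-2}{2\beta-1}}+\min\Big\{1,\frac1{T\sigma^{1/\beta}}\Big\} \tag{1.2}$$
up to powers of $\log T$, uniformly in $0<\sigma\le1$.

The first term is the classical rate for a derivative. The other two arise because the noise that obscures the response is also what separates the regressors. As $\sigma$ decreases, the risk falls, levels off, and then rises. For every $\delta>0$, noise of size $T^{-\beta+\delta}$ suffices to recover the slopes of every system in the class, however degenerate its deterministic dynamics. Noise of size $T^{-\beta}/\log T$ does not.

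Section 2 constructs the estimator and states the results. Section 3 gives examples. All proofs are in the Appendix.

## 2. Adaptive Estimation Procedure

Write $X_t=(Y_{t-1},\dots,Y_{t-p})^\tau$, $g(x)=\sum_ig_i(x_i)$ and $\ell=\log T$. For $\beta>1$ and $r=\lceil\beta\rceil-1$, let
$$\|f\|_\beta=\max_{0\le j\le r}\sup_{x\in R}|f^{(j)}(x)|+\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^{\beta-r}}.$$
An additive function $u$ is identified with its list of components. We put $\|u\|_\beta=\max_i\|u_i\|_\beta$ and $\mathcal G(\beta,L)=\{u:\|u\|_\beta\le L\}$. Note that $\|u\|_\beta\le3\|u\|_{\beta'}$ for $\beta\le\beta'$.

Sequences such as $Y=(Y_t)$ and $u(X)=(u(X_t))$ are indexed by $p<t\le T$, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The prediction error and the slope error of $u$ are
$$\hat D(u)=\frac1T\|u(X)-g(X)\|^2,\qquad \hat S(u)=\frac1T\sum_{t=1}^T\sum_{i=1}^p\{u_i'(Y_{t-i})-g_i'(Y_{t-i})\}^2. \tag{2.1}$$

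**Assumption 2.1.** (i) $g\in\mathcal G(\beta,L)$ for some $\beta>1$, and $0<\sigma\le1$.

(ii) The initial value $X_1$ is an observed, nonrandom point of $K=[-\ell^2,\ell^2]^p$.

**Assumption 2.2.** The $e_t$ are independent and identically distributed (i.i.d.) with mean zero. For some $\kappa<\infty$, they have a unimodal density bounded by $\kappa$, and $E\exp(|e_t|/\kappa)\le2$.

**Remark 2.1.** (i) The function $g$, the noise level, the initial value and the error distribution may all depend on $T$. Normal and uniform errors are covered.

(ii) A stationary solution of (1.1) has $X_1\in K$ with probability $1-o(T^{-1})$. The risk bound below therefore applies to it by conditioning on $X_1$.

(iii) Unlike Gao, Tong and Wolff (2001), we do not allow exogenous regressors or general martingale difference errors.

Let $\Delta=\exp(-\ell^2)$, and call the multiples of $\Delta$ in $[-T,T]$ grid numbers. Let $\mathcal N_h$ be the set of additive functions whose components have the form
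$$\sum_{j=0}^h\{\theta_j\cos(jx/\ell^2)+\theta_j^*\sin(jx/\ell^2)\},$$
with grid numbers as coefficients. Let $\mathcal A_h$ be the set of empirical distributions of $h$ grid numbers, not necessarily distinct. Let $H_T=\{1,2,4,\dots\}\cap[1,T^2]$.

**Definition 2.1.** For $x,z\in R^p$, let $\Phi_u(x,z)$ be the state reached from $x$ after $p$ steps of the autoregression with regression function $u$ and successive disturbances $z_1,\dots,z_p$. Thus $X_t=\Phi_g(X_{t-p},\sigma(e_{t-p},\dots,e_{t-1}))$. The *forecast* of $Q(X_t)$ under $u$ and a disturbance distribution $\nu$ is
$$\mu_t(Q,u,\nu)=\int Q(\Phi_u(X_{t-p},z))\,\nu(dz_1)\cdots\nu(dz_p).$$

**Definition 2.2.** Let $\mathcal M_h$ consist of the coordinate unit vectors and of all sequences $Q(X)$ and $(\mu_t(Q,u,\nu))$ with $Q,u\in\mathcal N_h$ and $\nu\in\mathcal A_h$. Let $\Psi_h$ be the set of differences of two members of $\mathcal M_h$. The *residual criterion* is
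$$\Gamma(u)=\max_{h\in H_T}\ \max_{\psi\in\Psi_h}\frac{|\langle\psi,Y-u(X)\rangle|}{\sqrt h\,(\|\psi\|+\Delta)}. \tag{2.2}$$

The estimation procedure is as follows.

(i) Compute the rough scale $\hat\sigma=\min_{u}\max_{p<t\le T}|Y_t-u(X_t)|$, where $u$ ranges over $\mathcal N_{\lfloor T/\ell^3\rfloor}$.

(ii) Find the largest $b$ in $B_T=\{1+j/\ell:j=1,\dots,\lfloor\ell^2\rfloor\}$ for which some $u\in\mathcal N_{T^2}\cap\mathcal G(b,\ell)$ satisfies $\Gamma(u)\le\ell^3\hat\sigma$.

(iii) Let $\hat g$ be the first such $u$ in a fixed ordering. If there is no such $b$, let $\hat g=0$.

The procedure uses only the data and $p$. In what follows, $C$, $c$ and $T_0$ are positive constants depending only on $p,\beta,L$ and $\kappa$.

The first theorem takes the place of a design condition. It shows that a smooth function that predicts well enough must have nearly the right slopes. Let $\epsilon_T^2=(\sigma^2/T)^{2\beta/(2\beta+1)}$.

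**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $T\ge T_0$. With probability at least $1-T^{-1}$, simultaneously for all $u\in\mathcal G(\beta,3\ell)$,*
$$\hat S(u)\le\ell^C\Big[\{\hat D(u)+\epsilon_T^2\}^{1-1/\beta}+\sigma^{-2}\{\hat D(u)+\epsilon_T^2\}\Big]. \tag{2.3}$$

The next two theorems form the main result.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $T\ge T_0$. Then*
$$E\hat S(\hat g)\le\ell^C R_T(\sigma).$$

**Theorem 2.3.** *Let $p\ge2$ and $\beta>1$, and let the errors be standard normal. There is an $L_0=L_0(\beta)$ such that the following holds for $L\ge L_0$, $T\ge T_0$ and $0<\sigma\le1$. For some initial value in $[-1,1]^p$, every estimator $\tilde g$ satisfies*
$$\sup_{g\in\mathcal G(\beta,L)}E\hat S(\tilde g)\ge\ell^{-C}R_T(\sigma).$$
*If $\sigma\le T^{-\beta}/\log T$, the right side can be replaced by $c$. The estimator may use $\sigma,\beta$ and $L$, and its estimated slopes may be arbitrary measurable functions of the data.*

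**Remark 2.2.** The rate (1.2) has three regimes.

(i) For $\sigma\ge T^{-1/(2\beta-1)}$ the first term dominates. The noise scatters the regressors over at least one smoothing window, and the classical rate holds.

(ii) For $T^{-\beta/(2\beta-1)}\le\sigma\le T^{-1/(2\beta-1)}$ the second term dominates. Transverse slopes are learned from displacements of size $\sigma$ observed with errors of size $\sigma$, so $\sigma$ cancels. What remains is the rate for a directly observed function of smoothness $\beta-1$.

(iii) For smaller $\sigma$ the third term dominates. The components may oscillate with amplitude $\sigma$ on the spatial scale $\sigma^{1/\beta}$. For about $\sigma^{-1/\beta}$ steps these oscillations can imitate serially correlated noise and conceal a change of slope.

**Remark 2.3.** Suppose $\sigma\ge T^{-\beta}$, and let $h\in H_T$ be of order $(T/\sigma^2)^{1/(2\beta+1)}$. The least squares fit over $\mathcal N_h\cap\mathcal G(\beta,\ell)$ has $\hat D\le\ell^C\epsilon_T^2$ with probability tending to one; see Section A.2.2. By Theorem 2.1 it attains the optimal rate in regime (i), and it reaches the consistency threshold up to logarithmic factors.

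In the other two regimes (2.3) does not give the rate (1.2). The improvement comes from requiring the residuals in (2.2) to be nearly orthogonal to the forecast errors $Q(X_t)-\mu_t$.

**Remark 2.4.** Several ingredients have precedents. Estimation under multiscale residual constraints follows Nemirovski (2000). Subtracting a conditional mean from an instrument follows Robinson (1988). Obtaining excitation from the last few errors is the idea behind the linear results cited in Section 1. The use of a random rough function to imitate noise in a lower bound appears in Wang, Brown, Cai and Levine (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

**Remark 2.5.** We have not optimized the powers of $\log T$, and we do not claim that $\hat g$ can be computed efficiently. Theorem 2.3 is a worst-case statement, and its least favourable processes at low noise are slow transients. Particular systems, or the subclass of stationary processes, may permit faster rates. The upper bounds also hold for $p=1$, but the lower bound uses two lags.

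## 3. Applications and Examples

**Example 3.1.** Suppose that a first-order system $Y_t=G(Y_{t-1})+\sigma e_t$, such as a noisy chaotic map, is fitted with two lags. For any smooth $f$ the function
$$u(x_1,x_2)=G(x_1)+f(x_1)-f(G(x_2))$$
is additive, and $u(X_t)-g(X_t)=f(Y_{t-1})-f(Y_{t-1}-\sigma e_{t-1})$. If $f'=1$ on an interval containing these arguments, then $\hat S(u)\ge1$ although $\hat D(u)=O_p(\sigma^2)$. So no design condition of the usual kind holds uniformly in $\sigma$, and the factor $\sigma^{-2}$ in (2.3) is needed.

Theorem 2.2 nevertheless applies. For $\beta=2$ and $\sigma=T^{-s}$, the rate (1.2) is $T^{-\gamma}$, with $\gamma$ given in Table 1.

Table 1. Minimax exponent for $\beta=2$.

| $s$ | $[0,1/3]$ | $[1/3,2/3]$ | $[2/3,2]$ | $[2,\infty)$ |
|---|---|---|---|---|
| $\gamma$ | $(2+4s)/5$ | $2/3$ | $1-s/2$ | $0$ |

**Example 3.2.** This example shows why we estimate slopes rather than levels. Let $g_1=-1$ on $[1/2,3/2]$, $g_1=1$ on $[-3/2,-1/2]$ and $g_2=0$. Start on the two-cycle $\{-1,1\}$, with normal errors and $\sigma\sqrt{\log T}\to0$.

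With probability tending to one, the pair $(g_1/2,-g_1/2)$ generates exactly the same path from the same errors. Hence $g_1(1)-g_1(-1)$ cannot be estimated consistently, even at noise levels far above $T^{-\beta}$.

**Example 3.3.** Let $J_t$ be the companion matrix with first row $\nabla g(X_t)^\tau$, and let $\hat J_t$ be its estimate from $\hat g$. The product $J_{t+m-1}\cdots J_t$ gives the linearized $m$-step response to a perturbation, and its singular values define the local Lyapunov exponents. For fixed $m$, telescoping and Theorem 2.2 give
$$E\,\frac1T\sum_{t=1}^{T-m+1}\|\hat J_{t+m-1}\cdots\hat J_t-J_{t+m-1}\cdots J_t\|_{\rm op}^2\le\ell^{C_m}R_T(\sigma)$$
under Assumptions 2.1 and 2.2. This includes the directions transverse to the attractor.

## Appendix

### A.1. Technical lemmas

We write $A\lesssim B$ if $A\le\ell^CB$ for $T\ge T_0$. Note that $\Delta$ is smaller than any fixed power of $T^{-1}$, and that $\mathcal N_h$, $\mathcal A_h$ and $\Psi_h$ are indexed by nonrandom sets of size at most $\exp(Ch\ell^2)$.

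Theorems 2.1 and 2.2 are trivial for $\sigma<T^{-\beta}$, since then $\epsilon_T^2/\sigma^2\ge1$ and $R_T\ge1$, while $\hat S\lesssim1$. Until Section A.2.3 we therefore assume $\sigma\ge T^{-\beta}$.

Until then we also condition on $\max_t|e_t|\le\Lambda=4\kappa\ell$, which fails with probability at most $2T^{-3}$. The errors remain i.i.d., with a unimodal density $q\le2\kappa$ on $[-\Lambda,\Lambda]$ and with $|Ee_t|\le T^{-1}$. All $X_t$ lie in $K$.

Let $\mathcal F_t$ be generated by $e_1,\dots,e_t$. Write $E_t$ and ${\rm var}_t$ for moments given $\mathcal F_{t-p-1}$. The noise-free forecast $Z_t=\Phi_g(X_{t-p},0)\in K$ is $\mathcal F_{t-p-1}$-measurable, and $|X_t-Z_t|\le C\ell\sigma$.

**Lemma A.1.** *For $F\in\mathcal G(\beta,4\ell)$ and $1\le h\le T^2$ there is $F^{[h]}\in\mathcal N_h$ with*
$$\|F^{[h]}\|_\beta\le C\|F\|_\beta+1,\qquad \sup_K|F-F^{[h]}|\lesssim h^{-\beta},\qquad \sup_K|\nabla F-\nabla F^{[h]}|\lesssim h^{1-\beta}.$$

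**Proof.** Multiply each component by a smooth cutoff that equals one on $[-\ell^2,\ell^2]$ and vanishes outside $[-2\ell^2,2\ell^2]$. Extend the product with period $2\pi\ell^2$, and take its de la Vallée Poussin mean of degree at most $h$.

This mean is convolution with a kernel of $L^1$ norm at most 3. It commutes with differentiation and reproduces trigonometric polynomials of degree $\lceil h/2\rceil$. Jackson's theorem (DeVore and Lorentz (1993, Chapter 7)) approximates a periodic function of Hölder smoothness $\alpha$ by such polynomials with error $O((\ell^2/h)^\alpha)$ times its Hölder norm. Apply it with $\alpha=\beta$ and $\alpha=\beta-1$.

Finally, rounding the coefficients changes the derivatives of orders $0,\dots,r+1$ by at most $Ch^{r+2}\Delta$. ∎

We put $\mathcal Q_h=\mathcal N_h\cap\mathcal G(\beta,\ell^2)$, which contains every $F^{[h]}$.

**Lemma A.2.** *Let $1\le m\le p+1$ and $H\ge\ell$. Consider at most $e^H$ adapted sequences $(\xi_t)$. Each of the following holds for all of them with probability at least $1-T^{-2}$.*

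(i) *If $E(\xi_t|\mathcal F_{t-m})=0$ and $|\xi_t|\le w_t\le\Delta^{-1}$, with $w_t$ being $\mathcal F_{t-m}$-measurable, then $|\sum\xi_t|\le C\sqrt H(\|w\|+\Delta)$.*

(ii) *If $0\le\xi_t\le M$ for a constant $M$, then each of $\sum\xi_t$ and $\sum E(\xi_t|\mathcal F_{t-m})$ is at most twice the other plus $CMH$.*

**Proof.** It suffices to treat each residue class of $t$ modulo $m$.

In (i), Hoeffding's lemma shows that $\exp(\lambda\sum\xi_t-\lambda^2\sum w_t^2/2)$ is a supermartingale. Apply Markov's inequality and a union bound over the sequences and over $\lambda=\pm\sqrt H/(2^j\Delta)$, $0\le j\le C\ell^2$. Then choose $j$ with $2^j\Delta\le\|w\|+\Delta<2^{j+1}\Delta$.

For (ii), argue in the same way from $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. ∎

**Lemma A.3.** *Let $Q\in\mathcal G(\beta,\ell^2)$ be nonrandom and let $t>p$.*

(i) *For $0<a\le\sigma$,*
$$E_t|\nabla Q(X_t)|^2\lesssim a^{-2}{\rm var}_tQ(X_t)+a^{2\beta-2}.$$

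(ii) *For each fixed $c_0\ge2$,*
$$\sup_{|x-Z_t|\le\ell^{c_0}\sigma}|\nabla Q(x)|^2\lesssim\sigma^{-2}{\rm var}_tQ(X_t)+\sigma^{2\beta-2}.$$

**Proof.** (i) Let $f$ be a function of one variable whose $r$th derivative has Hölder constant $M$ with exponent $\beta-r$. Taylor's formula and the equivalence of norms on polynomials of degree $r$ give, for every interval $J$ and constant $\gamma$,
$$\int_J|f'|^2\le C|J|^{-2}\int_J|f-\gamma|^2+CM^2|J|^{2\beta-1}. \tag{A.1}$$

The level sets $I_y=\{q>y\}$ are nested intervals, with $|I_y|\le2\Lambda$ and $\int_0^{2\kappa}|I_y|dy=1$. Put $y_0=1/(4\Lambda)$. Then $\int_{y_0}^{2\kappa}|I_y|dy\ge1/2$, so $|I_y|\ge1/(4\kappa)$ for $y\le y_0$. Moreover,
$$\frac q{8\kappa\Lambda}\le\min(q,y_0)=\int_0^{y_0}1_{I_y}\,dy\le q.$$
For $y\le y_0$, cut $\sigma I_y$ into intervals with lengths between $a/(4\kappa)$ and $a/(2\kappa)$. Sum (A.1) over them and integrate in $y$. With $\gamma=Ef(\sigma e_1)$ this yields
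$$E|f'(\sigma e_1)|^2\lesssim a^{-2}{\rm var}f(\sigma e_1)+M^2a^{2\beta-2}. \tag{A.2}$$

Apply (A.2) to $\tilde Q(z)=Q(\Phi_g(X_{t-p},z))$ in each coordinate of $z$, holding the others fixed. The chain rule gives $M\lesssim1$. Averaging over the other coordinates bounds the variance term by ${\rm var}_tQ(X_t)$.

After the order of the state coordinates is reversed, $\partial\Phi_g/\partial z$ is triangular, with unit diagonal and bounded entries. Its inverse is therefore bounded, so $|\nabla Q(\Phi_g)|\le C|\nabla\tilde Q|$. This proves (i).

(ii) Let $J$ be the interval of radius $\ell^{c_0}\sigma$ about the $i$th coordinate of $Z_t$. On $J$, the function $Q_i'$ differs from a polynomial $P$ of degree at most $r-1$ by $\lesssim\sigma^{\beta-1}$.

Given $\mathcal F_{t-p-1}$, the variable $Y_{t-i}$ lies in $J$ and has density at most $2\kappa/\sigma$. By Markov's inequality, the set $A=\{x\in J:P(x)^2\le2E_tP(Y_{t-i})^2\}$ has Lebesgue measure at least $\sigma/(4\kappa)$. Remez's inequality, $\sup_J|P|\le(4|J|/|A|)^{r-1}\sup_A|P|$, then gives $\sup_JP^2\lesssim E_tP(Y_{t-i})^2$. Sum over $i$ and use (i) with $a=\sigma$. ∎

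### A.2. Proofs of Theorems 2.1–2.3

#### A.2.1. Proof of Theorem 2.1

Let $h$ be the smallest member of $H_T$ that is at least $(T/\sigma^2)^{1/(2\beta+1)}$. Then $h^{-2\beta}+\sigma^2h/T\le3\epsilon_T^2$.

For $Q\in\mathcal Q_h$, the conditional range of $Q(X_t)$ given $\mathcal F_{t-p-1}$ has length at most a nonrandom number $\delta\lesssim\sigma$. On that range, either $|Q|\le2\delta$ throughout or $|Q|\ge\delta$ throughout. In both cases
$${\rm var}_tQ(X_t)\le E_t\min\{Q(X_t)^2,4\delta^2\}.$$

Apply Lemma A.2(ii) to $|\nabla Q(X_t)|^2$ and to $\min\{Q(X_t)^2,4\delta^2\}$. Together with Lemma A.3(i), it gives, for all $Q\in\mathcal Q_h$ and all $0<a\le\sigma$,
$$\sum_{t>p}|\nabla Q(X_t)|^2\lesssim a^{-2}\{\|Q(X)\|^2+\sigma^2h\}+Ta^{2\beta-2}.$$

Take $Q=(u-g)^{[h]}$ and note that $h^{2-2\beta}\le a^{-2}h^{-2\beta}+a^{2\beta-2}$. The terms $t\le p$ contribute $\lesssim T^{-1}$ to $\hat S(u)$, which is absorbed. Hence
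$$\hat S(u)\lesssim a^{-2}\{\hat D(u)+\epsilon_T^2\}+a^{2\beta-2}.$$
The choice $a=\min[\sigma,\{\hat D(u)+\epsilon_T^2\}^{1/(2\beta)}]$ proves (2.3). ∎

#### A.2.2. Proof of Theorem 2.2

We may assume $\beta\in B_T$. Indeed, replacing $\beta$ by the largest point of $B_T$ not exceeding it, and $L$ by $3L$, changes $R_T$ by a bounded factor. For large $T$ it leaves $r$ unchanged, and all our constants are uniform under this replacement. Since $\hat S(\hat g)\lesssim1$ and $R_T\ge T^{-1}$, we may also discard events of total probability $O(T^{-1})$.

*Step 1: properties of the estimator.* For fixed $u$, the probability that $|Y_t-u(X_t)|\le\sigma/(8\kappa)$ for all $t>p$ is at most $2^{-(T-p)}$. A union bound over $\exp(CT/\ell)$ functions gives $\hat\sigma\ge\sigma/(8\kappa)$. Lemma A.1 gives $\hat\sigma\lesssim\sigma+T^{-\beta}\lesssim\sigma$.

Every $\psi\in\Psi_h$ is predictable. Lemma A.2(i), applied to $\psi_t(e_t-Ee_t)$ for each $h\in H_T$, and the bound $|Ee_t|\le T^{-1}$ give
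$$\Gamma(g)\le C\ell^2\sigma. \tag{A.3}$$
Also $g^{[T^2]}\in\mathcal G(\beta,\ell)$, and
$$\Gamma(g^{[T^2]})\le\Gamma(g)+\sqrt T\sup_K|g-g^{[T^2]}|\le\ell^3\hat\sigma.$$
So the procedure selects some $b\ge\beta$. Consequently $\hat g\in\mathcal G(\beta,3\ell)$, and $F=\hat g-g\in\mathcal G(\beta,4\ell)$ satisfies
$$|\langle\psi,F(X)\rangle|\lesssim\sigma\sqrt h\,(\|\psi\|+\Delta),\qquad\psi\in\Psi_h,\ h\in H_T. \tag{A.4}$$
Taking $\psi$ to be a coordinate unit vector shows that
$$\max_{t>p}|F(X_t)|\lesssim\sigma. \tag{A.5}$$

*Step 2: large noise.* Take $h$ as in Section A.2.1 and $\psi=F^{[h]}(X)$. By (A.4) and Lemma A.1,
$$\|\psi\|^2\lesssim\sqrt T\epsilon_T(\|\psi\|+\Delta),$$
so $\hat D(\hat g)\lesssim\epsilon_T^2$. If $\sigma\ge T^{-1/(2\beta-1)}$, then $\sigma\ge\epsilon_T^{1/\beta}$, and Theorem 2.1 gives $\hat S(\hat g)\lesssim\epsilon_T^{2-2/\beta}$. This is the first term of $R_T$.

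The claim in Remark 2.3 follows in the same way. For the least squares fit $\bar g$ and $\psi=\bar g(X)-g^{[h]}(X)$, combine (A.3) with $\|\psi\|^2\le2\langle\psi,Y-g^{[h]}(X)\rangle$.

*Step 3: an instrument for small noise.* Now let $\sigma<T^{-1/(2\beta-1)}$. Let $h$ be the smallest member of $H_T$ that is at least $\max\{T^{1/(2\beta-1)},\sigma^{-1/\beta}\}$, and put $\eta=h^{1-\beta}+\sigma^{\beta-1}$. Then
$$h^{-\beta}\le\sigma,\qquad T\eta^2\le4h,\qquad h\le2TR_T(\sigma). \tag{A.6}$$
It suffices to prove $\sum_{t>p}|\nabla F(X_t)|^2\lesssim h$. Put $h_j=2^jh$ for $0\le j\le J$, where $\sqrt T\le2^J<2\sqrt T$. Since $h\le2T$, all $h_j$ belong to $H_T$.

Let $\nu$ be the distribution of $\sigma e_1$. Rounding its quantiles towards zero gives $\nu_j\in\mathcal A_{h_j}$, supported in $[-\sigma\Lambda,\sigma\Lambda]$. It can be coupled with $\nu$ so that the mean absolute difference is at most $2\sigma\Lambda/h_j+\Delta$.

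Since $g$ is bounded and Lipschitz, induction over the $p$ steps shows that, for $x\in K$ and $z,z'\in[-\sigma\Lambda,\sigma\Lambda]^p$, the iterates stay in $K$ and
$$|\Phi_{g^{[h_j]}}(x,z')-\Phi_g(x,z)|\lesssim\sigma2^{-j}+|z'-z|. \tag{A.7}$$
Choose $c_0$ so that, for $x=X_{t-p}$, all these values of $\Phi$ lie within $\ell^{c_0}\sigma$ of $Z_t$. For $Q\in\mathcal Q_h$ define
$$\psi_t=Q(X_t)-\mu_t(Q,g,\nu),\qquad w_t=\sup_{|x-Z_t|\le\ell^{c_0}\sigma}|\nabla Q(x)|,\qquad W=\|w\|.$$
Then $w_t$ is $\mathcal F_{t-p-1}$-measurable, $w_t\lesssim1$, $E_t\psi_t=0$ and $|\psi_t|\lesssim\sigma w_t$.

*Step 4: three bounds.* We claim that, simultaneously for all $Q\in\mathcal Q_h$, each of
$$|\langle\psi,F(X)\rangle|,\qquad|\langle\psi,F(Z)\rangle|,\qquad\Big|\langle\psi,Q(X)-Q(Z)\rangle-\sum_{t>p}{\rm var}_tQ(X_t)\Big| \tag{A.8}$$
is $\lesssim\sigma^2\sqrt h\,(W+1)$.

For the first, write $\mu^j=(\mu_t(Q,g^{[h_j]},\nu_j))$ and $\mu=(\mu_t(Q,g,\nu))$. By (A.7) and the coupling, $|\mu^j_t-\mu_t|\lesssim\sigma2^{-j}w_t$. Decompose
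$$\psi=\{Q(X)-\mu^0\}+\sum_{j=1}^J(\mu^{j-1}-\mu^j)+(\mu^J-\mu).$$
Number the first $J+1$ terms $0,\dots,J$. Term $j$ belongs to $\Psi_{h_j}$ and has norm $\lesssim\sigma2^{-j}W$. By (A.4), these terms contribute
$$\lesssim\sigma\sqrt h\sum_{j=0}^J2^{j/2}(\sigma2^{-j}W+\Delta)\lesssim\sigma^2\sqrt h\,(W+1).$$
By (A.5) and the Cauchy–Schwarz inequality, the last term contributes $\lesssim\sigma^22^{-J}\sqrt T\,W\le\sigma^2W$.

For the second, (A.5) and $|X_t-Z_t|\lesssim\sigma$ give $\max_t|F(Z_t)|\le\delta$ for a nonrandom $\delta\lesssim\sigma$. Let $\pi$ be the nearest-point map onto $[-\delta,\delta]$. For $U,U'\in\mathcal N_{h_j}$, the variable $d_t=\pi(U(Z_t))-\pi(U'(Z_t))$ is $\mathcal F_{t-p-1}$-measurable. Lemma A.2(i), applied to $\psi_td_t$, gives
$$|\langle\psi,d\rangle|\lesssim\sqrt{h_j}\,\big(\sigma W\max_t|d_t|+\Delta\big)$$
for all $j$, $Q$, $U$ and $U'$.

Now telescope $F(Z_t)=\pi(F(Z_t))$ through $0,\pi(F^{[h_0]}(Z_t)),\dots,\pi(F^{[h_J]}(Z_t))$. Increment $j$ is $\lesssim\sigma2^{-j}$: for $j=0$ because of the truncation, and for $j\ge1$ by Lemma A.1 and (A.6). The remainder is $\lesssim\sigma2^{-J}$. Summing as before proves the second bound.

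For the third, $\psi_t\{Q(X_t)-Q(Z_t)\}$ has conditional mean ${\rm var}_tQ(X_t)$ and absolute value $\lesssim\sigma^2w_t^2\lesssim\sigma^2w_t$. Apply Lemma A.2(i) after centring.

*Step 5: conclusion.* Because the bounds are uniform, we may take $Q=F^{[h]}$. Conditional moments are computed for fixed $Q$ and then evaluated at this choice. By Lemma A.1,
$$|\{F(X_t)-F(Z_t)\}-\{Q(X_t)-Q(Z_t)\}|\lesssim\sigma\eta.$$
Multiply by $\psi_t$ and sum. With (A.6) and (A.8), this gives
$$\sum_{t>p}{\rm var}_tQ(X_t)\lesssim\sigma^2\sqrt h\,(W+1)+\sigma^2W\sqrt T\eta\lesssim\sigma^2\sqrt h\,(W+1).$$
Lemma A.3(ii) now yields $W^2\lesssim\sqrt h\,(W+1)+T\eta^2$, and hence $W^2\lesssim h$. Finally $|\nabla F(X_t)|\lesssim w_t+\eta$, so $\sum_{t>p}|\nabla F(X_t)|^2\lesssim h$. ∎

#### A.2.3. Proof of Theorem 2.3

We take $g_i=0$ for $i>2$. Let $\chi$ be a smooth nondecreasing function with $\chi(x)=x$ on $[-2,2]$ and $\chi'=0$ outside $[-3,3]$.

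Both parts of the proof use at most $T^2$ independent standard normal coefficients $\theta_j$. Let $\Theta$ be the event that they are all at most $\ell^{2/3}$ in absolute value. Its complement has probability smaller than any power of $T^{-1}$.

*Part 1: $\sigma\ge T^{-\beta/(2\beta-1)}$.* Put $a=\max\{(\sigma^2/T)^{1/(2\beta+1)},T^{-1/(2\beta-1)}\}$. Then $R_T\le3a^{2\beta-2}$, $\sigma\ge T^{-1}$, $Ta\ge1$ and
$$\sigma^{-2}a^{2\beta-2}\min(a,\sigma)^2=(Ta)^{-1}. \tag{A.9}$$

Let $\zeta$ be smooth and supported in $[-1,1]$, with $\zeta'=1$ on $[-1/2,1/2]$. Define
$$f_j(x)=\ell^{-1}a^\beta\zeta(x/a-j),\qquad f=\sum_{|j|\le2\ell/a}\theta_jf_j.$$
With $\lambda=\min\{1,\max(\sigma^2\ell^2,T^{-1})\}$, let
$$g_1=(1-\lambda)\chi+f,\qquad g_2=-(1-\lambda)f,$$
and set all initial values equal to one. On $\Theta$ we have $\|f\|_\beta\le1/2$ and $\sup|f|\le a$. In particular $g\in\mathcal G(\beta,L_0)$.

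*The trajectory.* Define $V_0=1-f(1)$ and $V_t=(1-\lambda)V_{t-1}+\sigma e_t$. The identity
$$Y_t=V_t+f(Y_{t-1}) \tag{A.10}$$
always holds if $\lambda=1$. If $\lambda<1$, it holds by induction for as long as the path stays in $[-2,2]$. In that case ${\rm var}(V_t|\theta)\le\sigma^2/\lambda\le\ell^{-2}$, so the path stays there up to time $T$ with probability tending to one.

Let $\Omega$ be the event that $\Theta$ occurs and that (A.10), $|e_t|\le\ell$ and $|Y_t|\le\ell$ hold for all $t\le T$. Then $P(\Omega)\to1$. On $\Omega$ we have $|Y_t-V_t|\le a$. We also have $|Y_t-Y_{t-1}|\lesssim\sigma$, by differencing (A.10) and using $\lambda\lesssim\sigma$ and $|f'|\le1/2$.

Let $N_t$ be the number of $s\in\{0,\dots,T-1\}$ with $|V_s-V_t|\le4a$. Fix coefficients in $\Theta$ and let $m=|s-t|>0$. If $\lambda=T^{-1}$, the mean of $V_s-V_t$ is at least $cm/T$ in absolute value. Otherwise $T^{-1}<\lambda\le\sigma^2\ell^2$, and the variance of $V_s-V_t$ is at least
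$$c\sigma^2\min(m,\lambda^{-1})\ge c\ell^{-2}m/T.$$
Every normal variable $\xi$ satisfies $P(|\xi|\le x)\le Cx/(E\xi^2)^{1/2}$. Hence $P(|V_s-V_t|\le4a\,|\,\theta)\lesssim Ta/m$, and on $\Theta$
$$E(N_t|\theta)\lesssim Ta. \tag{A.11}$$

*The posterior.* The regression function is linear in $\theta$, with regressors
$$x_{sj}=f_j(Y_{s-1})-(1-\lambda)f_j(Y_{s-2}).$$
The posterior distribution of $\theta$ is therefore normal, with precision matrix $M=I+\sigma^{-2}\sum_sx_sx_s^\tau$. By the Cauchy–Schwarz inequality, the posterior variance of $g_1'(Y_t)$ is at least $f_j'(Y_t)^2/M_{jj}$ for every $j$.

On $\Omega$, let $j$ be the integer nearest to $Y_t/a$, so that $f_j'(Y_t)=a^{\beta-1}/\ell$. At most $2N_t+1$ of the $x_{sj}$ are nonzero, and each is $\lesssim a^{\beta-1}\min(a,\sigma)$ in absolute value. By (A.9), $M_{jj}\lesssim1+N_t/(Ta)$.

By (A.11) and Markov's inequality, for each $t$ the posterior variance is at least $\ell^{-C}a^{2\beta-2}$ with probability at least $1/2$. The Bayes risk is thus at least $\ell^{-C}a^{2\beta-2}/2$.

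Estimated slopes may be truncated to $[-L,L]$ without increasing the loss on $\mathcal G(\beta,L)$. The complement of $\Theta$ then contributes $o(T^{-2})$ to the Bayes risk. This proves the bound in Part 1.

*Part 2: $\sigma<T^{-\beta/(2\beta-1)}$.* Put
$$n=\lfloor\min\{T/2,(\sigma\ell)^{-1/\beta}\}\rfloor,\qquad v=1/n.$$
Then $n$ exceeds a positive power of $T$, and $\sigma\ell\le n^{-\beta}\le v/2$. We prove the lower bound $cn/T$. It implies both assertions of the theorem in this range.

Fix three smooth functions:

- $f$ is supported in $[1/4,3/4]$, is not identically zero, and has $|f'|\le1/4$;
- $\omega$ is supported in $[-1,3/2]$ and equals one on $[0,1]$;
- $\phi$ is supported in $[-1,1]$ and satisfies $\sum_j\phi(x-j)^2=1$.

Let $b(x)=\sum_{|j|\le20n}\theta_j\phi(8nx-j)$, and let $\tilde b$ be an independent copy. At points of $[-2,2]$ that are at least $v/2$ apart, these functions take independent standard normal values.

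For $k=0,1$, put $\rho(x)=kf'(x+v)$ and define a prior by
$$g_1(x)=\chi(x)+v+kf(x)+\sigma\omega(x)b(x),$$
$$g_2(x)=-kf(x+v)+\sigma\omega(x)\big[-3\rho(x)b(x)+\{1-6\rho(x)^2\}^{1/2}\tilde b(x)\big].$$
On $\Theta$ the random terms have Hölder norm at most $C\sigma n^\beta\ell^{2/3}=o(1)$, so $g\in\mathcal G(\beta,L_0)$. Take $Y_{-1}=-v$ and the other initial values equal to zero. Let $P_k$ be the marginal distribution of $(Y_1,\dots,Y_T)$ under prior $k$, and let $p_k$ be its density.

*Typical paths.* For a path $y$, put $d_t=y_t-\chi(y_{t-1})-v$, so that $d_0=0$. Let $\mathcal Y=\{y:\max_t|d_t|\le\sigma\ell\}$. Then $P_0(\mathcal Y)\to1$.

A path in $\mathcal Y$ increases by steps between $v/2$ and $3v/2$ until it exceeds 2, and afterwards stays above 2. Its visits to the support of $\omega$ are therefore at least $v/2$ apart.

*The two densities.* Fix $y\in\mathcal Y$, and write $\omega_t=\omega(y_t)$ and $\rho_t=f'(y_t+v)$. For this fixed path, integrating the likelihood over the prior is a Gaussian convolution. It shows that $p_k(y)$ is the $N(0,\sigma^2\Sigma_k)$ density evaluated at the vector $m^k$, where
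$$m^k_t=d_t-k\{f(y_{t-1})-f(y_{t-2}+v)\}.$$
Here $\Sigma_0$ is diagonal, with entries $1+\omega_{t-1}^2+\omega_{t-2}^2$. The matrix $\Sigma_1$ is tridiagonal, with
$$(\Sigma_1)_{tt}=(\Sigma_0)_{tt}+3\rho_{t-2}^2\omega_{t-2}^2,\qquad(\Sigma_1)_{t,t-1}=-3\rho_{t-2}\omega_{t-2}^2.$$

Let $A$ be lower bidiagonal, with unit diagonal and $A_{t,t-1}=-\rho_{t-2}$. Whenever $\rho_{t-2}\ne0$, we have $\omega_{t-2}=\omega_{t-3}=1$, and so $(\Sigma_0)_{t-1,t-1}=3$. It follows that
$$\Sigma_1=A\Sigma_0A^\tau,\qquad\det\Sigma_1=\det\Sigma_0. \tag{A.12}$$

If $y_{t-2}\le2$, then $y_{t-1}=y_{t-2}+v+d_{t-1}$. Taylor's formula therefore gives $m^1=Ad+z$, where $|z_t|\le C\sigma^2\ell^2$ and $z_t=0$ once $y_{t-2}>2$. At most $Cn$ coordinates of $z$ are nonzero. Since $|\rho_t|\le1/4$, the absolute values of the coordinates of $A^{-1}z$ sum to at most $Cn\sigma^2\ell^2$. By (A.12), uniformly on $\mathcal Y$,
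$$\Big|\log\frac{p_1(y)}{p_0(y)}\Big|=\frac{|(d+A^{-1}z)^\tau\Sigma_0^{-1}(d+A^{-1}z)-d^\tau\Sigma_0^{-1}d|}{2\sigma^2}\le Cn\sigma\ell^3\le Cn^{1-\beta}\ell^2\to0.$$
Hence the total variation distance between $P_0$ and $P_1$ tends to zero.

*Separation of the slopes.* Let $s^k$ be the observable vector with coordinates $\chi'(y_{t-1})+kf'(y_{t-1})$, $1\le t\le T$. Since $T\ge2n$, every path in $\mathcal Y$ crosses $[1/4,3/4]$ by time $T-1$. Thus $|s^1-s^0|^2\ge c_1n$ for a constant $c_1>0$. Under prior $k$, on $\Theta$ and $\mathcal Y$, the vector of true slopes $g_1'(y_{t-1})$ is within distance $o(\sqrt n)$ of $s^k$.

Given an estimator $\tilde g$, select the $k$ for which $s^k$ is nearer to its vector of estimated first-lag slopes. On $\Theta$ and $\mathcal Y$, this selection is correct whenever $\hat S(\tilde g)<c_1n/(16T)$. But its two error probabilities sum to at least $1-o(1)$. So for some $g\in\mathcal G(\beta,L)$,
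$$P\{\hat S(\tilde g)\ge c_1n/(16T)\}\ge1/3.$$
This completes the proof. ∎

## References

Aswani, A., Bickel, P. and Tomlin, C. (2011). Regression on manifolds: estimation of the exterior derivative. *Ann. Statist.* **39**, 48-81.

Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* **29**, 839-875.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17**, 453-510.

Chen, R. and Tsay, R. (1993). Nonlinear additive ARX models. *J. Amer. Statist. Assoc.* **88**, 955-967.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, New York.

Eckmann, J.-P. and Ruelle, D. (1985). Ergodic theory of chaos and strange attractors. *Rev. Modern Phys.* **57**, 617-656.

Gao, J., Tong, H. and Wolff, R. (2001). Adaptive orthogonal series estimation in additive stochastic regression models. *Statist. Sinica* **11**, 409-428.

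Huang, J. Z. and Yang, L. (2004). Identification of non-linear additive autoregressive models. *J. Roy. Statist. Soc. Ser. B* **66**, 463-477.

Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J. Multivariate Anal.* **13**, 1-23.

McCaffrey, D. F., Ellner, S., Gallant, A. R. and Nychka, D. W. (1992). Estimating the Lyapunov exponent of a chaotic system with nonparametric regression. *J. Amer. Statist. Assoc.* **87**, 682-695.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*. Lecture Notes in Mathematics **1738**. Springer, Berlin.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* **56**, 931-954.

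Shintani, M. and Linton, O. (2004). Nonparametric neural network estimation of Lyapunov exponents and a direct test for chaos. *J. Econometrics* **120**, 1-33.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Proc. Mach. Learn. Res.* **75**, 439-473.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689-705.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

Wang, L. and Yang, L. (2007). Spline-backfitted kernel smoothing of nonlinear additive autoregression model. *Ann. Statist.* **35**, 2474-2503.

Yao, Q. and Tong, H. (1994). Quantifying the influence of initial values on non-linear prediction. *J. Roy. Statist. Soc. Ser. B* **56**, 701-725.

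Ziemann, I., Sandberg, H. and Matni, N. (2022). Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311.
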